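# A Short Proof of the Structure Theorem for the Edge Centrality Matrix of Stem-Bud Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge centrality matrix (ECM) of a discrete-time linear network records the sensitivity of a Gramian-based performance metric to each edge weight. Chanekar and Cortés proved that, for a directed stem-bud network with inputs applied at individual nodes, the ECM vanishes outside certain diagonals fixed by the number of nodes and the bud length. We give a short proof that replaces their case analysis by the subtraction of two congruences. It covers all real weights, all finite horizons, and the trace, log-det, trace inverse, and simple eigenvalues of the Gramian, whenever these are defined. We also derive the underlying gradient formula directly from the product rule. For nonzero weights and the first three metrics, we determine exactly which entries are nonzero. Finally, we extend the vanishing statement to all periodic networks with inputs at individual nodes.

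## I. Introduction

A designer who wants to make a network easier or harder to steer must decide which connections to alter. The edge centrality matrix of Chanekar and Cortés [1] ranks the candidates by their first-order effect on a controllability metric. Their structure theorem [1, Theorem IV.2] concerns a directed path feeding a directed cycle, with each input acting on one node. It shows that many candidates have no first-order effect, whatever the weights. This paper gives a simpler proof of that theorem.

### Literature review

Gramian-based measures of network controllability are studied in [2], [3], and the effect of edge modifications in [4], [5]. The work [1] defines the ECM through a gradient formula, which it deduces from a result in [4]. Later works study first-order effects on edge flows [6] and on optimal input allocations [7].

The only proof of the structure theorem known to us is the original one. It first computes the impulse response explicitly and concludes that the Gramian is diagonal, extending a result of Zhao and Pasqualetti [8]. It then expands the ECM into rank-one terms and follows each term forward under $A$ and backward under $A^\top$. The backward motion branches where the path joins the cycle. This leads to three cases, the last of which uses four quotient indices and three remainders.

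We retain two ideas from [1]: the term-by-term expansion, and the observation that an impulse occupies one node at a time. Sorting the nodes of a digraph by residues modulo its period is a classical device of Perron–Frobenius theory [9, Section 3.4]. The differentiation rules we use are standard matrix calculus [10].

### Statement of contributions

Our main contribution is the proof of Theorem IV.1. We write each ECM entry in terms of inner products of *forward* trajectories, which never branch, and we track positions only modulo the cycle length. No explicit trajectory or distinction between stem and bud is then needed. We invoke no result of [1], [4], or [8]. In particular, we prove the gradient formula [1, Theorem III.1] directly, for arbitrary networks and input matrices.

Two complements follow, neither of which is needed for the main proof. Both assume inputs at individual nodes. The first gives the exact support of the stem-bud ECM for nonzero weights and the trace, log-det, and trace inverse metrics. The second extends the vanishing statement to periodic networks. We do not revisit the separate performance and stability bounds of [1, Section V].

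### Notation

The canonical basis of $\mathbb R^n$ is $e_1,\dots,e_n$. We write $(x)_i$ for the $i$th entry of a vector and $M(j,i)$ for the entry of a matrix in row $j$ and column $i$. This entry lies on sub-diagonal $j-i$ if $j>i$, and on super-diagonal $i-j$ if $j<i$. Congruence modulo $\infty$ means equality.

## II. Problem Statement

Let $A=(a_{ji})\in\mathbb R^{n\times n}$, where $a_{ji}$ is the weight of the edge $i\to j$, and let $B\in\mathbb R^{n\times m}$. Throughout, $\sum_b$ runs over the $m$ columns of $B$. The inputs are *nodal* if every column is a canonical basis vector. For an integer horizon $T\ge1$, the system $x(t+1)=Ax(t)+Bu(t)$ has controllability Gramian

$$
\mathcal W=\sum_b\sum_{t=0}^{T-1}(A^tb)(A^tb)^\top. \tag{1}
$$

For a symmetric matrix $P$, the ECM is defined in [1] as $\Theta_P=\sum_b\sum_{t=1}^{T-1}\overline C_b^{(t)}\overline O_b^{(t)}$, where

$$
\begin{aligned}
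\overline C_b^{(t)}&=\big((A^{t-1})^\top PA^tb\ \ \cdots\ \ A^\top PA^tb\ \ \ PA^tb\big),\\
\overline O_b^{(t)}&=\big(b\ \ \ Ab\ \ \cdots\ \ A^{t-1}b\big)^\top .
\end{aligned}
$$

Multiplying row $j$ by column $i$, this definition reads

$$
\Theta_P(j,i)=\sum_b\ \sum_{0\le s<t<T}\big[(A^se_j)^\top P\,(A^tb)\big]\,(A^{t-1-s}b)_i. \tag{2}
$$

The choices of interest are

$$
P=I,\qquad P=\mathcal W^{-1},\qquad P=\mathcal W^{-2},\qquad P=vv^\top. \tag{3}
$$

The second and third require $\mathcal W$ to be invertible. In the fourth, $v$ is a unit eigenvector for a simple eigenvalue $\lambda$ of $\mathcal W$. Repeated eigenvalues are treated in Remark IV.2. The problem is to locate the nonzero entries of $\Theta_P$.

## III. The Edge Centrality Matrix as a Gradient

We begin with the identity that gives the ECM its meaning. Since $B$ is arbitrary here, the following statement is [1, Theorem III.1], where $B$ is called $H$.

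**Theorem III.1.** *(Gradient of a weighted trace of the Gramian).* For all $A$, $B$, $T$ and every fixed symmetric $P$,

$$
\frac{\partial}{\partial a_{ji}}\operatorname{tr}(P\mathcal W)=2\,\Theta_P(j,i).
$$

*Proof.* Write $\partial=\partial/\partial a_{ji}$. Since $\partial A=e_je_i^\top$, the product rule gives

$$
\partial(A^tb)=\sum_{s=0}^{t-1}(A^{t-1-s}b)_i\,A^se_j.
$$

By (1), $\operatorname{tr}(P\mathcal W)$ is the sum of $x^\top Px$ over the vectors $x=A^tb$. Summing $\partial(x^\top Px)=2(\partial x)^\top Px$ gives twice (2). ∎

**Corollary III.2.** *(Gradients of the four metrics).* Under the conditions stated after (3), the gradients with respect to $A$ of $\operatorname{tr}\mathcal W$, $\log\det\mathcal W$, $-\operatorname{tr}\mathcal W^{-1}$, and $\lambda$ equal $2\Theta_P$, with the respective choices of $P$ in (3).

*Proof.* The differentials of these functions of $\mathcal W$ are $\operatorname{tr}(d\mathcal W)$, $\operatorname{tr}(\mathcal W^{-1}d\mathcal W)$, $\operatorname{tr}(\mathcal W^{-2}d\mathcal W)$, and $v^\top(d\mathcal W)v$, see [10, Chapter 8]. Each equals $\operatorname{tr}(P\,d\mathcal W)$, so the chain rule and Theorem III.1 apply. ∎

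## IV. Structure of the Edge Centrality Matrix for Stem-Bud Networks

A *directed stem-bud network* on $n\ge2$ nodes consists of the path $1\to2\to\cdots\to n$ and a return edge $n\to y$, where $1\le y\le n-1$. The *bud* is the cycle on $\{y,\dots,n\}$, of length $L=n-y+1$. As in [1], we include the directed line, which has no return edge, by setting $y=0$ and $L=\infty$.

The next result contains [1, Proposition IV.1 and Theorem IV.2]. It assumes neither stability nor controllability.

**Theorem IV.1.** *(Location of the nonzero ECM entries).* Consider a directed stem-bud network with arbitrary real weights, nodal inputs, and any horizon $T$. Then $\mathcal W$ and the matrices in (3) are diagonal. For every diagonal $P$,

$$
\Theta_P(j,i)\ne0\quad\Longrightarrow\quad j\equiv i+1\pmod L. \tag{4}
$$

That is, nonzero entries can occur only on

1. the sub-diagonals $1+qL$, with $0\le q\le\lfloor (n-2)/L\rfloor$;
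2. the super-diagonals $qL-1$, with $1\le q\le\lfloor n/L\rfloor$.

For $L=\infty$, this means the first sub-diagonal alone.

*Proof.* All congruences are modulo $L$. Each node has at most one outgoing edge. Each edge raises the node index by $1$ modulo $L$, including the return edge, since $y=n+1-L$. By induction on $t$,

$$
A^te_k\ \text{ has at most one nonzero entry, and its index is }\equiv k+t. \tag{5}
$$

Hence every summand of (1) is diagonal. So are $\mathcal W$ and the matrices in (3), because a unit eigenvector for a simple eigenvalue of a diagonal matrix is $\pm e_p$ for some $p$.

Now let $P$ be diagonal, and suppose that a summand of (2), with $b=e_k$, is nonzero. Then $A^se_j$ and $A^te_k$ are nonzero at the same index, and $A^{t-1-s}e_k$ is nonzero at index $i$. By (5),

$$
j+s\equiv k+t,\qquad i\equiv k+t-1-s.
$$

Subtracting gives $j-i\equiv1$, which is (4). The two lists enumerate the solutions with $|j-i|\le n-1$. ∎

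**Remark IV.2.** *(Scope of the hypotheses).* The proof in [1] takes the inputs to be nodal and the matrix $vv^\top$ to be diagonal. For a repeated eigenvalue, the latter means choosing $v=\pm e_p$. Theorem IV.1 covers this choice, since it allows every diagonal $P$.

Neither convention can be dropped. Take the line with $n=T=2$, $a_{21}=1$, and one input $b$, so that $\Theta_P=PAbb^\top$. If $b=e_1+e_2$, then $\Theta_I(2,2)=1$. If $b=e_1$, then $\mathcal W=I$, and the eigenvector $v=(e_1+e_2)/\sqrt2$ gives $\Theta_{vv^\top}(1,1)=1/2$. Both systems are controllable, and both violate (4). •

## V. Exact Support and Periodic Networks

This section examines two further questions: which of the entries allowed by (4) are actually nonzero, and which other networks obey a similar rule.

### A. Determining the Exact Support

In a stem-bud network, let $i^+$ be the node to which $i$ points. Let $d_i$ be the length of a shortest path from an input node to $i$, with $d_i=\infty$ if there is none. For $j\equiv i+1\pmod L$, set

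$$
\mu_{ji}=\begin{cases}0&\text{if } j=i^+,\\ y-\min\{j,i^+\}&\text{otherwise.}\end{cases}
$$

**Proposition V.1.** *(Exact support of the ECM).* Consider a directed stem-bud network with nodal inputs and nonzero edge weights of arbitrary signs. Let $P$ be diagonal and positive definite, as the first three choices in (3) are. If $j\equiv i+1\pmod L$, then

$$
\Theta_P(j,i)\ne0\quad\Longleftrightarrow\quad T\ge d_i+\mu_{ji}+2.
$$

In particular, if node $1$ is actuated and $T\ge n+y$, every entry on the diagonals listed in Theorem IV.1 is nonzero.

*Proof.* Put $r=t-1-s$ in (2). If $c=(A^rb)_i\ne0$, then $A^rb=ce_i$ by (5), and so $A^tb=c\,a_{i^+i}A^se_{i^+}$. Therefore

$$
\Theta_P(j,i)=a_{i^+i}\sum_{\substack{r,s\ge0\\ r+s\le T-2}}g_rh_s, \tag{6}
$$

where

$$
g_r=\sum_b(A^rb)_i^2,\qquad h_s=(A^se_j)^\top P\,(A^se_{i^+}).
$$

The numbers $g_r$ are nonnegative. The first positive one has index $d_i$, and all vanish if $d_i=\infty$.

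We claim that the walks starting at $j$ and $i^+$ first meet after $\mu=\mu_{ji}$ steps. This is clear if $j=i^+$. Otherwise these two nodes are distinct and congruent, so the smaller one, $p$, satisfies $p\le n-L<y$. For $s<y-p$, the walk from $p$ is at $p+s$, while the other has index at least $\min\{y,p+s+1\}>p+s$. At $s=y-p$, both walks are in the bud and their positions are congruent. The bud has one node in each residue class, so they coincide.

Thus $h_s=0$ for $s<\mu$. Since the weights are nonzero, $A^\mu e_j=\kappa A^\mu e_{i^+}\neq0$ for some scalar $\kappa$. For $s\ge\mu$ it follows that

$$
h_s/\kappa=(A^se_{i^+})^\top P\,(A^se_{i^+})\ge0,
$$

with strict inequality at $s=\mu$. There is therefore no cancellation in (6), and the sum is nonzero exactly when $d_i+\mu\le T-2$.

Finally, suppose node $1$ is actuated. With a bud, $d_i\le n-1$ and $\mu\le y-1$. For the line, $i<n$, so $d_i\le n-2$ and $\mu=0$. In both cases $d_i+\mu+2\le n+y$. ∎

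### B. Extending the Argument to Periodic Networks

In the proof of Theorem IV.1, a block-diagonal Gramian would serve as well as a diagonal one. This allows nodes with several outgoing edges.

**Proposition V.2.** *(ECM of periodic networks).* Let $L\ge2$. Suppose the nodes of a network carry integer labels $\ell(1),\dots,\ell(n)$ such that $\ell(j)\equiv\ell(i)+1\pmod L$ whenever $a_{ji}\ne0$. For nodal inputs, any horizon $T$, and any $P$ in (3),

$$
\Theta_P(j,i)\ne0\quad\Longrightarrow\quad\ell(j)\equiv\ell(i)+1\pmod L.
$$

*Proof.* Group the nodes into classes by their labels modulo $L$. By induction, $A^te_k$ is supported on the class $\ell(k)+t$. By (1), $\mathcal W$ is block diagonal with respect to these classes. So is $P$, since an eigenvector for a simple eigenvalue is supported in a single block. A nonzero summand of (2) with $b=e_k$ then forces $\ell(j)+s\equiv\ell(k)+t$ and $\ell(i)\equiv\ell(k)+t-1-s$. Subtracting gives the claim. ∎

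Such labels exist for every strongly connected network whose cycle lengths are all divisible by $L$ [9, Section 3.4]. They also exist, with $L=2$, for every bipartite network, directed or undirected. With nodal inputs, any candidate edge between two nodes on the same side therefore has zero centrality.

## VI. Example

Take the six-node network of [1, Section VI-A] with $y=4$, so that $L=3$, and inputs at nodes $1$ and $3$. Here $(d_1,\dots,d_6)=(0,1,0,1,2,3)$. For any nonzero weights, Proposition V.1 gives the least horizon at which each entry of $\Theta_I$ is nonzero:

$$
\begin{pmatrix}
\cdot&\cdot&5&\cdot&\cdot&8\\
2&\cdot&\cdot&5&\cdot&\cdot\\
\cdot&3&\cdot&\cdot&5&\cdot\\
\cdot&\cdot&2&\cdot&\cdot&5\\
4&\cdot&\cdot&3&\cdot&\cdot\\
\cdot&4&\cdot&\cdot&4&\cdot
\end{pmatrix}.
$$

Dots mark entries that vanish for every $T$ by Theorem IV.1. At the horizon $T=12$ used in [1], the support is exactly the sub-diagonals $\{1,4\}$ and the super-diagonals $\{2,5\}$, in agreement with [1, Table I].

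## VII. Conclusions

The structure theorem of Chanekar and Cortés follows from the fact that every edge of a stem-bud network advances the node index by one modulo the bud length. With nodal inputs, a candidate edge can have a first-order effect only if it does the same. The same rule holds for periodic networks, with cyclic classes in place of node indices. Their exact support is left for future work, since contributions from different signed paths may cancel.
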